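\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}

\title{Large Sub-Packetization Gives Subpolynomial Upload at Nearly the Star-Product Rate for PIR from Coded and Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ records are stored on $N$ servers with an $[N,K]$ generalized Reed--Solomon code, and that a user wants one record while hiding its index from any $T$ servers, where $K+T\le N$. The star-product scheme solves this private information retrieval (PIR) problem at rate $R^*=1-(K+T-1)/N$, with queries of length linear in $M$. For fixed $N$ and $\eps>0$, we construct a linear scheme with perfect privacy, zero error, rate at least $(1-\eps)R^*$, and queries of $2^{(\log\log M)^{O(1)}}$ bits. The price is a very large sub-packetization, which we bound by a double exponential of this query length. When $K=1$ or $T=1$, the capacity tends to $R^*$ as $M$ grows, so in these cases subpolynomial upload costs no rate asymptotically. For replicated storage and $T\ge2$, the best earlier rate with $o(M)$ upload that we know of is $1-2T/N$. The main tool is an additive sharing of the query matrix among any fixed number of parties that has short keys and is exact up to an error of small rank. For $K=1$ or $T=1$ and small $\eps$, we also prove that linear schemes of rate $(1-\eps)R^*$ need queries of $\Omega(\min\{1/\eps,M^{1/3}\}\log M)$ bits.
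\end{abstract}

\section{Introduction}\label{sec1}

In private information retrieval (PIR), introduced by Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}, a user obtains one of $M$ records from $N$ servers, and no coalition of $T$ servers may learn which one. The communication has two parts: the queries (the upload) and the answers (the download).

For long records it is customary to count only the download. The \emph{rate} is the record length divided by the download size, and the \emph{capacity} is the supremum of the rate. However, the upload has a meaning that does not fade as the records grow. A server that receives $U$ bits can be asked at most $2^U$ different questions. So $U$ governs the length of the locally decodable code behind the scheme \cite{SJLDC}, and the size of the table needed to answer by lookup. The following work is closest to ours.

\emph{High-rate PIR.} Sun and Jafar determined the capacity for replicated servers, without and with collusion \cite{SJ,SJT}. Yao, Liu and Kang \cite{YLK} treated arbitrary collusion patterns, and Banawan and Ulukus \cite{BU} treated $[N,K]$ MDS coded servers with $T=1$. For generalized Reed--Solomon (GRS) storage and general $T$, the star-product scheme of Freij-Hollanti et al.\ \cite{FGHK} has rate
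\[
R^*=1-\frac{K+T-1}{N}.
\]
If $K=1$ or $T=1$, this is the limit of the capacity as $M\to\infty$. See \cite{STXZ,SZ} for recent work on $K,T\ge2$.

\emph{Implementation cost at capacity.} Xu and Zhang \cite{XZ} studied linear capacity-achieving coded schemes with $T=1$ and fixed answer lengths. They showed that the least sub-packetization is $L=K(N/\gcd(N,K))^{M-1}$ and that the least access number is $ML$. Variable answer lengths allow a much smaller $L$ \cite{TSC,ZTSL}, and additional storage lowers the access \cite{BIM,ZYES}. The upload of the schemes in \cite{XZ,TSC,ZTSL} is at least linear in $M$. For $K=T=1$ this is unavoidable at exact capacity, where $(M-1)\log N$ bits per server are needed \cite{TSC,SJLDC}.

\emph{PIR with short queries.} For one-bit records and two servers, Dvir and Gopi \cite{DG} obtained communication $M^{o(1)}$, recently improved to $2^{O((\log\log M)^2)}$ \cite{PSM}. These bounds concern total communication and non-colluding servers. For replicated $T$-colluding servers, Fosli, Ishai, Kolobov and Wootters \cite{FIKW} obtain rate $1-dT/N$ with upload $O(M^{1/d})$. For $T\ge2$, the case $d=2$ gives the best rate with $o(M)$ upload that we know of in the literature. It is positive only if $T<N/2$.

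In \cite{XZ} the sub-packetization is a cost to be minimized and the upload is disregarded. We ask the converse question: if the sub-packetization is free, must short queries cost rate? Our results are as follows, for fixed $N$.
\begin{enumerate}
\item For GRS storage and every $T\le N-K$, there is a linear scheme of rate at least $(1-\eps)R^*$ whose upload is quasi-polynomial in $(\log M)/\eps$ (Theorem \ref{thm:main}). For $K=1$ or $T=1$, any MDS storage code will do. In particular, the capacity of replicated storage is approached with upload $M^{o(1)}$ for every $T<N$. The sub-packetization is at most doubly exponential in the upload bound.
\item The query matrix that selects a record can be shared additively among any fixed number of parties, with keys of length $M^{o(1)}$ and perfect privacy against all parties but one, up to an error of small relative rank (Theorem \ref{thm:share}).
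\item For $K=1$ or $T=1$, small $\eps$ and large $M$, every linear scheme of rate at least $(1-\eps)R^*$ has upload $\Omega(\min\{1/\eps,M^{1/3}\}\log M)$ (Theorem \ref{thm:lower}). So in these cases the loss $\eps$ in the first result cannot be removed.
\end{enumerate}

The second result is an approximate, amortized form of a distributed point function \cite{GI,BGIK}. The idea that very long messages can lower the cost of an information-theoretic primitive appears in the work of Applebaum and Arkis \cite{AA} on conditional disclosure of secrets. Our construction borrows graphs of large girth from Margulis \cite{Mar}, and the Reed--Muller derandomization of the noisy hypercube from the short code of Barak et al.\ \cite{short}. It patches local solutions with a partition of unity, as is done in Lipschitz extension \cite{LN}. The passage to PIR uses replicated secret sharing and its local conversion \cite{ISN,CDI}, followed by the decoder of \cite{FGHK}.

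Section \ref{sec2} fixes the model and Section \ref{sec3} proves the lower bound. Section \ref{sec4} constructs the sharing, and Section \ref{sec5} turns it into a PIR scheme. Sections \ref{sec4} and \ref{sec5} do not depend on Section \ref{sec3}.

\section{Preliminaries}\label{sec2}

\subsection{Notations and the PIR model}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. The vector ${\bf e}_i$ is the $i$th unit column vector, $I_n$ is the identity matrix, $\otimes$ is the Kronecker product, and $\tau$ as a superscript denotes transposition.

We use the storage model of \cite{XZ}. The records $W_1,\dots,W_M\in\F_q^{K\times\tL}$ are independent and uniform, with $M\ge2$. The \emph{sub-packetization} is $L=K\tL$. Let $({\bf g}_1,\dots,{\bf g}_N)$ be a generator matrix of an $[N,K]$ MDS code $\mathsf C$. The server ${\rm Serv}^{(i)}$ stores the row vector
\[
C^{(i)}={\bf g}_i^\tau(W_1,\dots,W_M)\in\F_q^{M\tL}.
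\]

\begin{definition}
In a \emph{linear $T$-private scheme}, a user with index $\theta\in[M]$ draws $N$ queries independently of the records. The query to ${\rm Serv}^{(i)}$ is a string of $U$ bits. Through a public map, it determines a matrix $Q^{(i)}\in\F_q^{M\tL\times\gamma_i}$, where $\gamma_i$ is fixed. The server answers $A^{(i)}=C^{(i)}Q^{(i)}$. Two conditions are required.
\begin{itemize}
\item[(1)] \emph{Correctness:} $W_\theta$ is always determined by $\theta$, the queries and the answers.
\item[(2)] \emph{Privacy:} the joint distribution of any $T$ queries does not depend on $\theta$.
\end{itemize}
The \emph{upload size} is $U$, the \emph{download size} is $D=\sum_i\gamma_i$, and the \emph{rate} is $L/D$.
\end{definition}

Answers are functions of queries and stored data. Hence (2) makes the whole view of $T$ servers independent of $\theta$. Throughout, $K,T\ge1$, $K+T\le N$, and $R^*=1-(K+T-1)/N$.

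\subsection{Known capacities and star products}\label{sec2b}

The capacity is $(1+\frac TN+\dots+(\frac TN)^{M-1})^{-1}$ for $K=1$ \cite{SJT}, and $(1+\frac KN+\dots+(\frac KN)^{M-1})^{-1}$ for $T=1$ \cite{BU}. Both tend to $R^*$.

For replicated storage, the possible coalitions may also be given by a family $\mathcal P$ of sets covering $[N]$. Let $S^*$ be the maximum of $\sum_iw_i$ over weights $w_i\ge0$ with $\sum_{i\in S}w_i\le1$ for all $S\in\mathcal P$. The capacity is then $(1+1/S^*+\dots+(1/S^*)^{M-1})^{-1}$ \cite{YLK}.

The star product $\mathsf C\star\mathsf D$ of two linear codes is the span of the coordinatewise products of their words. If $\mathsf C$ and $\mathsf D$ are GRS codes of dimensions $K$ and $T$ on the same evaluation points, then $\mathsf C\star\mathsf D$ is a GRS code of dimension $K+T-1$.

\section{The Lower Bound on Upload Size}\label{sec3}

\begin{theorem}\label{thm:lower}
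Suppose $K=1$ or $T=1$. There are $c,\eps_0,M_0>0$, depending only on $N$, such that for $M\ge M_0$ and $0<\eps\le\eps_0$, every linear $T$-private scheme of rate at least $(1-\eps)R^*$ satisfies
\[
U\ge c\,\min\{1/\eps,\,M^{1/3}\}\log M .
\]
\end{theorem}

We first show that the queries of one retrieval nearly agree outside the desired record. We then chain about $1/\eps$ retrievals, and show that the two ends of the chain reveal much about the indices used along it.

\subsection{Properties of linear schemes near capacity}

Write $\F_q^{M\tL}=E_1\oplus\dots\oplus E_M$, where $E_m$ consists of the coordinates of record $m$. For a subspace $V$ and $B\subseteq[M]$, let $V|_B$ be its projection to $\bigoplus_{m\in B}E_m$. Put $\bar\theta=[M]\setminus\{\theta\}$. Let $V_i$ be the column space of $Q^{(i)}$ and $V_*=\sum_iV_i$. Correctness means
\begin{equation}\label{eq:corr}
\F_q^K\otimes E_\theta\subseteq\sum_{i}{\bf g}_i\otimes V_i,\qquad\text{and hence}\qquad E_\theta\subseteq V_*.
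\end{equation}

A \emph{view} $x$ is a $T$-subset $S\subseteq[N]$ together with the queries sent to $S$. Put $V_x=\sum_{i\in S}V_i$. Each retrieval has $P=\binom NT$ views. In the \emph{basic experiment} we draw a uniform $\theta$, the queries for $\theta$, and two independent uniform views $x,y$ of this retrieval. By privacy, $x$ and $y$ have the same law, and each is independent of $\theta$. Define
\[
\df(x)=\dim V_*|_{\bar\theta}-\dim V_x|_{\bar\theta}.
\]
For every $B\subseteq\bar\theta$, the codimension of $V_x|_B$ in $V_*|_B$ is at most $\df(x)$.

\begin{lemma}\label{lem:def}
If $K=1$ or $T=1$, and the rate is at least $(1-\eps)R^*$, then $\E\df(x)\le N(\eps+1/M)D$.
\end{lemma}

\begin{proof}
The rate condition gives $R^*D-L\le\eps D$. If a random subspace $V$ is independent of $\theta$, then
\begin{equation}\label{eq:proj}
\E(\dim V-\dim V|_{\bar\theta})=\E\dim(V\cap E_\theta)\le\E\dim V/M .
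\end{equation}

Let $K=1$. Then $\dim V_*|_{\bar\theta}=\dim V_*-L$ by \eqref{eq:corr}, and $\E\dim V_x\ge\frac TN\E\dim V_*$ by Han's inequality. With \eqref{eq:proj} we get $\E\df(x)\le R^*D-L+D/M$.

Let $T=1$, and put $V_i'=V_i|_{\bar\theta}$. Take a $K$-set $\Gamma\subseteq[N]$, $i\in\Gamma$ and $j\notin\Gamma$. When ${\bf g}_j$ is expanded in the basis $({\bf g}_l)_{l\in\Gamma}$, the coefficient of ${\bf g}_i$ is nonzero. So ${\bf g}_j\otimes v\in\bigoplus_{l\in\Gamma}{\bf g}_l\otimes V'_l$ implies $v\in V_i'$. Together with \eqref{eq:corr}, this gives
\[
\sum_{l\in\Gamma}\dim V'_l+\dim\frac{V_i'+V_j'}{V_i'}\le\dim\sum_{l=1}^N{\bf g}_l\otimes V_l'\le\sum_{l=1}^N\dim V_l-L .
\]
Average over $(\Gamma,i,j)$ and use \eqref{eq:proj}. For a uniform pair $i\ne j$, the mean of $\dim((V_i'+V_j')/V_i')$ is at most $R^*D-L+D/M$. Finally, for the view $x$ of server $i$, $\df(x)$ is at most the sum of these dimensions over $j\ne i$.
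\end{proof}

For any two views define
\[
f_{x,y}(B)=\dim(V_x+V_y)|_B,\qquad \partial_{x,y}(m|B)=f_{x,y}(B\cup\{m\})-f_{x,y}(B).
\]
The function $f_{x,y}$ is monotone, submodular and at most $2D$, and $0\le\partial_{x,y}\le\tL$.

\begin{lemma}\label{lem:step}
For any retrieval of $W_\theta$, any of its views $x$, and any $B\subseteq\bar\theta$, the average of $\partial_{x,y}(\theta|B)$ over its $P$ views $y$ is at least $\tL/P-\df(x)$.
\end{lemma}

\begin{proof}
Put $B'=B\cup\{\theta\}$. By \eqref{eq:corr} and $V_*=\sum_yV_y$,
\[
\tL\le\dim V_*|_{B'}-\dim V_x|_B\le\sum_y\bigl(f_{x,y}(B')-\dim V_x|_B\bigr)\le\sum_y\bigl(\partial_{x,y}(\theta|B)+\df(x)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\eps_0=1/(80N^32^N)$. We may assume $M^{-1/3}\le\eps\le\eps_0$, by increasing $\eps$ if necessary. Let $\ell=\lfloor\eps_0/\eps\rfloor$, so that $1\le\ell\le M^{1/3}$. Since $R^*\ge1/N$, we have $D\le2N^2\tL$. Lemma \ref{lem:def} then gives $\E\df(x)\le4N^3\eps\tL$.

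\smallskip
\emph{(1) The chain.} Draw independent uniform indices $\theta_1,\dots,\theta_\ell$ and an independent view $x_0$ with the law of $x$. For $j=1,\dots,\ell$, run the basic experiment conditioned on $(\theta,x)=(\theta_j,x_{j-1})$, and put $x_j=y$. By privacy and induction, every step has the law of the basic experiment. Let $d_j$ be the value of $\df(x)+\df(y)$ in step $j$.

Independently, let $B$ be the set of values of $a=\lceil M^{1/3}\rceil$ uniform samples from $[M]$. With probability $1-O(M^{-1/3})$, the $\theta_j$ are distinct and lie outside $B$.

\smallskip
\emph{(2) The ends of the chain detect each $\theta_j$.} If $\theta_i\notin B'$, replacing $x_{i-1}$ by $x_i$ in either subscript of $f(B')$ changes its value by at most $d_i$. So on the event just described,
\[
\partial_{x_0,x_\ell}(\theta_j|B)\ge\partial_{x_{j-1},x_j}(\theta_j|B)-2\sum_{i\ne j}d_i .
\]
By Lemma \ref{lem:step}, for large $M$,
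\[
\E\,\partial_{x_0,x_\ell}(\theta_j|B)\ge\Bigl(\frac1P-20N^3\ell\eps-O(M^{-1/3})\Bigr)\tL\ge\frac{\tL}{2P}.
\]
Let $\mathcal L=\{m:\partial_{x_0,x_\ell}(m|B)\ge\tL/(4P)\}$. Then $\Pr[\theta_j\in\mathcal L]\ge1/(4P)$ for each $j$. Hence, with probability at least $1/(8P)$, we have $\theta_j\in\mathcal L$ for at least $\ell/(8P)$ values of $j$.

\smallskip
\emph{(3) Counting.} Fix $x_0$ and $x_\ell$. By submodularity, the expected increments of $f_{x_0,x_\ell}$ under successive uniform samples are nonincreasing, and their sum is at most $2D$. So $\partial_{x_0,x_\ell}(m|B)$ has mean at most $2D/a$ for a uniform $m$. Thus $\E|\mathcal L|=O(M^{2/3})$. For large $M$, with probability at least $1/(16P)$, the conclusion of (2) holds and $|\mathcal L|\le M^{5/6}$.

The set $\mathcal L$ is determined by $(x_0,B,x_\ell)$. The pair $(x_0,B)$ is independent of the indices, and $x_\ell$ has at most $P2^{TU}$ possible values. A union bound over these values and over the subsets of $[\ell]$ gives
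\[
\frac1{16P}\le P\,2^{TU}\,2^\ell\,M^{-\ell/(48P)} .
\]
Therefore $U=\Omega(\ell\log M)$. \qed

\section{Sharing the Query Matrix with Short Keys}\label{sec4}

Right multiplication by ${\bf e}_\theta\otimes I_n\in\F_q^{Mn\times n}$ selects the $\theta$th of $M$ blocks of length $n$. We show that this matrix has short additive shares, provided that an error of small rank is allowed. From now on, $0<\eps\le1/2$ and
\[
\lambda=\log\frac{\log M}{\eps}\ge1 .
\]

\begin{theorem}\label{thm:share}
Let $P\ge2$ and $h=\lceil\log P\rceil$. For every $q$, $M$ and $\eps$, there are an integer $n$, a distribution of keys $(u_1,\dots,u_P)$ for each $\theta\in[M]$, and maps $u\mapsto Q_p(u)\in\F_q^{Mn\times n}$ for $p\in[P]$, with the following properties.
\begin{itemize}
\item[(1)] The joint law of any $P-1$ keys does not depend on $\theta$.
\item[(2)] Every tuple of keys drawn for $\theta$ satisfies $\rank\bigl(\sum_pQ_p(u_p)-{\bf e}_\theta\otimes I_n\bigr)\le\eps n$.
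\item[(3)] The total length of the keys and $\log\log n$ are at most $2^{c\lambda^{h+1}}$, where $c$ depends only on $P$.
\end{itemize}
\end{theorem}

For two parties, the keys will be the ends of an edge in a graph of large girth, and the secret will be the color of that edge. We need matrices on the vertices whose differences are prescribed by the colors. On a ball, which is a tree, such matrices exist. The difficulty is to add up these local solutions so that the errors at their boundaries have small total rank.

We confine the errors at an edge to a few columns and to very few rows. The columns are those in which the edge is \emph{closed}, and the rows are those in which one of its ends is \emph{marked}. Sections \ref{sec4a} and \ref{sec4b} construct the graph and these sets. Section \ref{sec4c} adds up the local solutions, and Section \ref{sec4d} passes from two parties to $P$.

\subsection{A small graph that is locally a tree}\label{sec4a}

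\begin{lemma}\label{lem:graph}
Let $\kappa,t\ge1$ and $r\ge2$ be integers, and put $\kappa'=(100t^2\kappa)^r$. There is a bipartite graph $\mathcal G$ with at most $2^{\kappa'}$ vertices on each side, whose edges are partitioned into perfect matchings indexed by the colors $x\in\{0,1\}^\kappa$, such that:
\begin{itemize}
\item[(1)] every ball of radius $t$ induces a tree;
\item[(2)] for each $2\le j\le r$ there is a centered Gaussian vector $(\Phi_j(v))$, indexed by the vertices, with $\E\,\Phi_j(u)\Phi_j(v)=(1-2^{1-j})^s$ whenever $u,v$ are the ends of a path of length $s$, $0\le s\le2t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The base graph} is built as in \cite{Mar}. The matrices $X=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Y=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do the matrices
\[
X^iYX^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad 1\le i\le2^\kappa .
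\]
Index them by the colors and call them $s_x$. They and their inverses have absolute row sums at most $13\cdot4^\kappa$. So a nonempty reduced word of length at most $2t$ in the $s_x$ has entries of absolute value at most $(13\cdot4^\kappa)^{2t}$. It therefore remains different from the identity in
\[
\mathsf H=SL_2\bigl(\mathbb Z/2^{2t(2\kappa+4)}\mathbb Z\bigr),\qquad|\mathsf H|\le2^{48t\kappa}.
\]
Take two copies of $\mathsf H$, and join $g$ on the left to $gs_x$ on the right by an edge of color $x$. A non-backtracking walk spells a reduced word. So such a walk of length at most $2t$ repeats no vertex and no edge.

\emph{The cover.} Assign distinct elements $\alpha_f\in\F_{2^{49t\kappa}}$ to the base edges $f$. Regard
\[
\beta_f=(1,\alpha_f,\dots,\alpha_f^{2t-1})
\]
as a binary vector of length $m\le98t^2\kappa$ whose first bit is $1$. By the Vandermonde determinant, any $2t$ or fewer of these vectors are linearly independent. Put $z_f=\beta_f^{\otimes r}\in\F_2^{m^r}$.

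Each side of $\mathcal G$ is $\mathsf H\times\F_2^{m^r}$, which has at most $2^{\kappa'}$ elements. For a base edge $f$ from $g$ to $gs_x$ and any $\gamma$, join $(g,\gamma)$ to $(gs_x,\gamma+z_f)$ by an edge of color $x$. Each color is a perfect matching. Non-backtracking walks project to non-backtracking walks, so $\mathcal G$ has no cycle of length at most $2t$. Being bipartite, it has none of length $2t+1$. This proves (1).

\emph{The Gaussian vectors.} Let $l_1,\dots,l_j$ be independent uniform linear forms on $\F_2^m$, and let each of $l_{j+1},\dots,l_r$ be the first coordinate. Put $\chi=l_1\otimes\dots\otimes l_r$, so that $\chi(z_f)=l_1(\beta_f)\cdots l_j(\beta_f)$. For up to $2t$ distinct base edges, these bits are independent, and each equals $1$ with probability $2^{-j}$.

For vertices with second coordinates $\gamma$ and $\gamma'$, consider the kernel $\E_\chi(-1)^{\chi(\gamma)}(-1)^{\chi(\gamma')}$. It is positive semidefinite, so it is the covariance of a centered Gaussian vector $\Phi_j$. For the ends of a path of length $s\le2t$, the vector $\gamma+\gamma'$ is the sum of the $z_f$ over $s$ distinct base edges. The kernel then equals $(1-2^{1-j})^s$.
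\end{proof}

\subsection{Open edges and marked vertices}\label{sec4b}

Fix $0<\delta\le\eta\le1/2$. Choose the integer $r_0$ so that $\rho=1-2^{1-r_0}$ satisfies $\eta^3/4<1-\rho\le\eta^3/2$. Put $\zeta=\sqrt{2\ln(2/\delta)}$, and let $t=2^{r-1}$ be the least power of two with
\begin{equation}\label{eq:t}
t\ge\frac{16\zeta^2}{\eta^2(1-\rho)} .
\end{equation}
Then $r>r_0\ge2$ and
\begin{equation}\label{eq:tsize}
\log(2/\delta)\le t\le256\,\eta^{-5}\ln(2/\delta).
\end{equation}
Let $\mathcal G$ be the graph of Lemma \ref{lem:graph} for these $t,r$ and any $\kappa$. Denote its vertex set by $V$.

Let $O$ be a set of edges, called \emph{open}, and let $Z$ be a set of vertices, called \emph{marked}. The edges outside $O$ are \emph{closed}. For $c\in V$, we call the pair $(O,Z)$ \emph{$c$-compatible} if every open path of length exactly $t$ starting at $c$ ends in $Z$.

\begin{lemma}\label{lem:couple}
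There are a random edge set $O$, taking at most $3^{|V|}$ values, and a random vertex set $Z$, such that:
\begin{itemize}
\item[(1)] each edge is closed with probability at most $3\eta$;
\item[(2)] each vertex is marked with probability at most $\delta$;
\item[(3)] for each $c\in V$, there is a coupling of $O$ and $Z$ that is almost surely $c$-compatible.
\end{itemize}
\end{lemma}

The coupling depends on $c$, but the laws of $O$ and $Z$ do not.

\begin{proof}
Let $\Phi=\Phi_{r_0}$ and $\Psi=\Phi_r$. Their correlations across an edge are $\rho$ and $\sigma=1-1/t$. Declare an edge open if $\Phi$ is greater than $\eta$ at both ends, or less than $-\eta$ at both ends. Mark $v$ if $|\Psi(v)|\ge\zeta$.

The Gaussian tail bound gives (2). By Chebyshev's inequality, an edge $uv$ is closed with probability at most
\[
\Pr[|\Phi(u)|\le2\eta]+\Pr[|\Phi(u)-\Phi(v)|\ge\eta]\le2\eta+\frac{2(1-\rho)}{\eta^2}\le3\eta .
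\]

For (3), root the ball of radius $t$ around $c$ at $c$, and let $v^-$ denote the parent of $v$. On this tree, $\Phi$ has covariance $\rho^{\rm distance}$. Hence $\Phi(c)$ and the variables $(\Phi(v)-\rho\Phi(v^-))/\sqrt{1-\rho^2}$, $v\ne c$, are independent standard Gaussians. Put $\mu=\sqrt{(1-\sigma^2)/(1-\rho^2)}\le1$, and define on the ball
\[
\Psi'(c)=\Phi(c),\qquad\Psi'(v)=\sigma\Psi'(v^-)+\mu\bigl(\Phi(v)-\rho\Phi(v^-)\bigr).
\]
Then $\Psi'$ has covariance $\sigma^{\rm distance}$, so it has the law of $\Psi$ on the ball. Extend it to $V$ using the conditional law of $\Psi$ given its values on the ball. This couples $\Phi$ with a copy $\Psi'$ of $\Psi$.

Let $c=v_0,\dots,v_t$ be an open path. By symmetry we may assume $\Phi(v_i)>\eta$ for all $i$. The numbers $y_i=\Psi'(v_i)-\mu\Phi(v_i)$ satisfy
\[
y_0\ge0,\qquad y_{i+1}=\sigma y_i+\mu(\sigma-\rho)\Phi(v_i).
\]
We have $\mu\ge1/\sqrt{t(1-\rho)}$, $\sigma-\rho\ge(1-\rho)/2$, and $\sum_{i<t}\sigma^i=t(1-\sigma^t)\ge t/2$. By \eqref{eq:t},
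\[
\Psi'(v_t)\ge y_t\ge\frac\eta4\sqrt{t(1-\rho)}\ge\zeta .
\]
So $v_t$ is marked.
\end{proof}

We now replace the two laws by finite lists, and the couplings by permutations.

\begin{lemma}\label{lem:finite}
There are an integer $n\le4\cdot6^{|V|}/\delta$, edge sets $O_1,\dots,O_n$, vertex sets $Z_1,\dots,Z_n$, and permutations $\pi_c$ of $[n]$ for $c\in V$, such that:
\begin{itemize}
\item[(1)] each edge is missing from at most $4\eta n$ of the sets $O_b$;
\item[(2)] each vertex lies in at most $2\delta n$ of the sets $Z_a$;
\item[(3)] $(O_b,Z_{\pi_c(b)})$ is $c$-compatible for all $b\in[n]$ and $c\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\nu=6^{|V|}$, $n_0=\lceil2\nu/\delta\rceil$ and $n=n_0+\nu$. List each value of $O$ that has probability $p$ exactly $\lfloor n_0p\rfloor$ times, and do the same for $Z$. Each list has between $n_0-\nu$ and $n_0$ entries. Pad the first list to length $n$ with copies of $\emptyset$, and the second with copies of $V$. Each list receives at least $\nu$ and at most $2\nu\le\delta n$ padding entries. This gives (1) and (2).

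Fix $c$. The coupling of Lemma \ref{lem:couple} is supported on at most $\nu$ pairs of values. For a pair of probability $p$, match $\lfloor n_0p\rfloor$ of the corresponding entries of the two lists. There are enough entries, because a sum of floors is at most the floor of the sum. At most $\nu$ original entries of each list remain. Match them with padding entries of the other list, and then match the remaining padding entries with each other. Every pair $(\emptyset,Z)$ or $(O,V)$ is $c$-compatible, so (3) holds.
\end{proof}

\subsection{Two parties}\label{sec4c}

\begin{proposition}\label{prop:two}
Let $\eta=\eps/16$ and $\delta=\eta/M$. For $\kappa\ge1$, let $\mathcal G$ be the graph of Section \ref{sec4b}, and let $\kappa'=(100t^2\kappa)^r$. There is an integer $n'$ with $\log\log n'\le\kappa'+O(1)$ and the following property. For every $\ell\ge1$ and every map
\[
F:\{0,1\}^\kappa\to\F_q^{M\ell\times\ell},
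\]
there are matrices $Q(v)\in\F_q^{M\ell n'\times\ell n'}$, $v\in V$, such that
\[
\rank\bigl(Q(u)-Q(v)-F(x)\otimes I_{n'}\bigr)\le\eps\ell n'
\]
for every edge of color $x$ with left end $u$ and right end $v$.
\end{proposition}

\begin{proof}
Take $n$, $O_b$, $Z_a$ and $\pi_c$ from Lemma \ref{lem:finite}. The proof has four steps.

\smallskip
\emph{(1) Local solutions.} The ball of radius $t$ around $c$ induces a tree. So there is a map $p_c:V\to\F_q^{M\ell\times\ell}$ with
\[
p_c(u)-p_c(v)=F(x)
\]
for every edge inside this ball, where $u$ is its left end, $v$ its right end and $x$ its color. The values of $p_c$ outside the ball are irrelevant.

\smallskip
\emph{(2) Weights.} Let $\mathcal T_{c,b}$ be the set of vertices joined to $c$ by a path of length at most $t$ with all edges in $O_b$. It contains $c$ and lies in the ball around $c$. Define the $n\times n$ matrix $X_c(v)$ by
\[
X_c(v)_{a,b}=\begin{cases}1&\text{if }a=\pi_c(b)\text{ and }v\in\mathcal T_{c,b},\\0&\text{otherwise.}\end{cases}
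\]
For scalars $\xi_c$, $c\in V$, put
\[
B_v=\sum_c\xi_cX_c(v),\qquad A_v=\sum_c\xi_c\,p_c(v)\otimes X_c(v).
\]
Since $X_v(v)$ is a permutation matrix, $\det B_v$ is a nonzero polynomial in the $\xi_c$. The product of these determinants has degree $n|V|$. Let $s=\lceil\log(n|V|+1)\rceil$. Then $q^s>n|V|$, so we can choose the $\xi_c$ in $\F_{q^s}$ so that every $B_v$ is invertible. Define the weighted average
\[
Q(v)=A_v\,(I_\ell\otimes B_v^{-1}).
\]

\emph{(3) The error across an edge.} Fix an edge $uv$ of color $x$, with $u$ on the left. Call a row $a$ bad if $u\in Z_a$ or $v\in Z_a$, and a column $b$ bad if $uv\notin O_b$. There are at most $4\delta n$ bad rows and at most $4\eta n$ bad columns.

Suppose that neither $a$ nor $b$ is bad. We claim that $X_c(u)_{a,b}=X_c(v)_{a,b}$ for every $c$. Assume $X_c(u)_{a,b}=1$. Then $a=\pi_c(b)$, and $O_b$ contains a path of length at most $t$ from $c$ to $u$. The pair $(O_b,Z_a)$ is $c$-compatible and $u\notin Z_a$, so this length is less than $t$. As $uv\in O_b$, it follows that $v\in\mathcal T_{c,b}$. The other direction is symmetric, and the claim follows.

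If the common value is $1$, then $u$ and $v$ both lie in the ball around $c$, so $p_c(u)=p_c(v)+F(x)$. Consequently $B_u-B_v$, and every $n\times n$ block of
\[
E=A_u-A_v-F(x)\otimes B_v,
\]
vanishes at all positions whose row and column are both not bad. The matrix $E$ has $M\ell$ block rows and $\ell$ block columns. Hence
\begin{equation}\label{eq:ranks}
\rank(B_u-B_v)\le4\delta n+4\eta n\le8\eta n,\qquad
\rank E\le4\delta n\,M\ell+4\eta n\,\ell=8\eta\ell n .
\end{equation}

\emph{(4) Normalization.} Substituting $A_u=A_v+F(x)\otimes B_v+E$, we obtain
\[
Q(u)-Q(v)-F(x)\otimes I_n=\bigl(A_v+F(x)\otimes B_v\bigr)\bigl(I_\ell\otimes(B_u^{-1}-B_v^{-1})\bigr)+E\,(I_\ell\otimes B_u^{-1}).
\]
Since $B_u^{-1}-B_v^{-1}=B_u^{-1}(B_v-B_u)B_v^{-1}$, the right side has rank at most $16\eta\ell n=\eps\ell n$ by \eqref{eq:ranks}.

Finally, replace each entry in $\F_{q^s}$ by the $s\times s$ matrix over $\F_q$ of multiplication by that entry. This multiplies all sizes and ranks by $s$. It turns $F(x)\otimes I_n$ into $F(x)\otimes I_{ns}$, because $F(x)$ has entries in $\F_q$. So we may take $n'=ns$. The bound on $n'$ follows from $|V|\le2^{\kappa'+1}$ and $\log(1/\delta)\le t\le\kappa'$.
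\end{proof}

Step (4) is what allows collusion. The matrices $A_v$ alone approximate $F(x)\otimes B_v$, where the factor $B_v$ depends on a key. After normalization this factor is the identity, so shares produced by different runs can be added.

\subsection{Proof of Theorem \ref{thm:share}}\label{sec4d}

We apply Proposition \ref{prop:two} with $\eps'=\eps/2^h$ in place of $\eps$. The resulting $t$ and $r$ do not depend on $\kappa$. By \eqref{eq:tsize}, $r=O(\lambda)$, with a constant depending only on $P$.

For $i=0,\dots,h$ we construct $2^i$ keys of $\kappa_i$ bits each. Each key determines an $M\ell_i\times\ell_i$ matrix, and the following hold.
\begin{itemize}
\item[(a)] The law of any $2^i-1$ keys does not depend on $\theta$.
\item[(b)] The sum of the matrices differs from ${\bf e}_\theta\otimes I_{\ell_i}$ by a matrix of rank at most $(2^i-1)\eps'\ell_i$.
\end{itemize}
Strings that never occur as keys are assigned the zero matrix. At level $0$, the only key is $\theta$ and its matrix is ${\bf e}_\theta$. Thus $\kappa_0=\lceil\log M\rceil$ and $\ell_0=1$.

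To pass to level $i+1$, take the graph for $\kappa=\kappa_i$. Independently for each key $x$, choose a uniform edge of color $x$, and replace $x$ by the two ends $u,v$ of this edge. Apply Proposition \ref{prop:two} to the map $F$ that assigns a matrix to this key, and give the new keys the matrices $Q(u)$ and $-Q(v)$. The integer $n'$ does not depend on $F$, so all new matrices have the same size, with $\ell_{i+1}=\ell_in'$.

The old error is tensored with $I_{n'}$, and $2^i$ new errors of rank at most $\eps'\ell_{i+1}$ are added. This gives (b).

For (a), omit one new key. Each color is a perfect matching, so the sibling of the omitted key is uniform on its side of the graph, independently of the old keys and of the other chosen edges. The remaining new keys are generated from the other $2^i-1$ old keys, whose law does not depend on $\theta$. This gives (a).

It remains to bound the lengths. Put $k_i=\log\kappa_i$. From $\kappa_{i+1}=(100t^2\kappa_i)^r$ and $t=2^{r-1}$ we get $k_{i+1}\le r(k_i+5r)$. By \eqref{eq:tsize}, $k_0\le r$. Hence
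\[
k_h\le r^{h+1}+5r(r+\dots+r^h)\le11\,r^{h+1}.
\]
Also, $n=\ell_h$ satisfies $\log\log n\le\kappa_h+O(h)$. Finally, divide the $2^h$ keys into $P$ nonempty groups, and give each group the sum of its matrices. \qed

\section{General Coded PIR Schemes with Subpolynomial Upload}\label{sec5}

\begin{theorem}\label{thm:main}
Let $K+T\le N$, $M\ge2$ and $0<\eps\le1/2$. Suppose that the MDS storage code is a GRS code, or that $T=1$, or that $K=1$. Then there is a linear $T$-private scheme of rate at least
\[
(1-\eps)\Bigl(1-\frac{K+T-1}N\Bigr)
\]
whose upload size $U$ and sub-packetization $L$ satisfy
\[
\max\{U,\ \log\log L\}\le2^{c\lambda^{h+1}},\qquad\lambda=\log\frac{\log M}\eps,\quad h=\Bigl\lceil\log\binom NT\Bigr\rceil .
\]
The constant $c$ depends only on $N$.
\end{theorem}

We use one key for each $T$-subset of the servers, and withhold it from exactly that subset. An example shows how a server combines its keys.

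\subsection{An example}

\begin{example}
Let $N=4$, $K=1$ and $T=2$, so that $1-2T/N=0$ and $R^*=1/2$. Each server stores the row vector $W=(W_1,\dots,W_M)$, with records of length $n$. Fix distinct $\alpha_1,\dots,\alpha_4\in\F_q$.

Apply Theorem \ref{thm:share} with six keys $u_S$, indexed by the pairs $S\subset[4]$. Write their matrices as $Q_S$, so that $\sum_SQ_S={\bf e}_\theta\otimes I_n+\Delta$ with $\Delta$ of small rank. Server $i$ receives the three keys $u_S$ with $i\notin S$. Any two servers together miss one key and learn nothing about $\theta$.

Let $\varphi_S$ be the polynomial of degree at most one with $\varphi_S(\alpha_i)=({\bf e}_1)_i$ for $i\in S$. Server $i$ can compute
\[
\sum_{S}\bigl(({\bf e}_1)_i-\varphi_S(\alpha_i)\bigr)WQ_S=({\bf e}_1)_i\,(W_\theta+W\Delta)-\sum_S\varphi_S(\alpha_i)\,WQ_S,
\]
because the terms with $i\in S$ on the left vanish. The last sum is a polynomial of degree at most one in $\alpha_i$, so the answers of servers $3$ and $4$ determine it. The answer of server $1$ then gives $W_\theta+W\Delta$.

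A second block of every record can be treated in the same way with ${\bf e}_2$ in place of ${\bf e}_1$, and added to the same four answers. Thus four answers of length $n$ deliver two blocks of length $n$, each up to an unknown vector in the row space of $\Delta$. A fixed precoding of rate close to one removes this ambiguity.
\end{example}

\subsection{Formal description of the general scheme}

Choose an $[N,T]$ MDS code $\mathsf D$ such that $\mathsf C\star\mathsf D$ is an MDS code of dimension $K+T-1$.
\begin{itemize}
\item If $\mathsf C$ is a GRS code, take a Reed--Solomon code on the same points.
\item If $T=1$, take the repetition code.
\item If $K=1$, group the symbols into elements of an extension field with at least $N$ elements. Over this field $\mathsf C$ is a GRS code, and a scheme that is linear over it is also $\F_q$-linear.
\end{itemize}
Put $J=N-K-T+1$. Then $\mathsf C\star\mathsf D$ corrects any $J$ erasures.

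For $k\in[K]$ and $j\in[J]$, let $i(k,j)=k+j-1\in[N]$. Every $T$-subset $S\subseteq[N]$ is an information set of $\mathsf D$. So there is a vector
\[
{\bf y}^{k,j,S}\in{\bf e}_{i(k,j)}+\mathsf D\quad\text{that vanishes on }S .
\]

Apply Theorem \ref{thm:share} with $P=\binom NT$ and with $\eps/3$ in place of $\eps$. Index the keys by the $T$-subsets, and write
\begin{equation}\label{eq:Delta}
\sum_SQ_S(u_S)={\bf e}_\theta\otimes I_n+\Delta,\qquad\rank\Delta\le\eps n/3 .
\end{equation}
Let $\Gamma\in\F_q^{n_1\times n}$ be a public precoding matrix, to be chosen in Section \ref{sec5c}. Put $\tL=Jn_1$, and split each record into blocks $W_m=(W_{m,1},\dots,W_{m,J})$ with $W_{m,j}\in\F_q^{K\times n_1}$. Define
\[
\widehat W_j=(W_{1,j}\Gamma,\dots,W_{M,j}\Gamma)\in\F_q^{K\times Mn}.
\]
The vector ${\bf g}_i^\tau\widehat W_j$ is a linear function of the data of ${\rm Serv}^{(i)}$, so the storage is unchanged.

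\begin{itemize}
\item {\bf Query phase.} The user draws the keys for $\theta$, and sends $(u_S)_{S\not\ni i}$ to ${\rm Serv}^{(i)}$.
\item {\bf Response phase.} For each $k\in[K]$, ${\rm Serv}^{(i)}$ returns
\begin{equation}\label{eq:ans}
A^{(i)}_k=\sum_{j=1}^J\ \sum_{S\not\ni i}y^{k,j,S}_i\;{\bf g}_i^\tau\widehat W_j\,Q_S(u_S)\in\F_q^n .
\end{equation}
\end{itemize}

\subsection{Parameters in the scheme}\label{sec5c}

Let $\Theta$ be the number of possible tuples $(\theta,(u_S)_S)$. By Theorem \ref{thm:share}, $\log\Theta\le2^{O(\lambda^{h+1})}$. Tensoring all the matrices $Q_S(u)$ with an identity matrix preserves \eqref{eq:Delta}. So we may assume
\[
\eps n/3\ge1+\log\Theta,
\]
and still have $\log\log n\le2^{O(\lambda^{h+1})}$. Put $n_1=\lceil(1-\eps)n\rceil$.

\begin{lemma}\label{lem:pre}
There is a matrix $\Gamma\in\F_q^{n_1\times n}$ such that, for every possible $\Delta$ and every nonzero row vector $w\in\F_q^{n_1}$, the vector $w\Gamma$ lies outside the row space of $\Delta$.
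\end{lemma}

\begin{proof}
For a uniform $\Gamma$ and a fixed $w\ne0$, the vector $w\Gamma$ is uniform. By a union bound, the probability of failure is at most
\[
\Theta\,q^{n_1+\eps n/3-n}\le\Theta\,q^{1-2\eps n/3}<1 .\qedhere
\]
\end{proof}

Each server receives a subset of the keys, and $L=KJn_1\le N^2n$. This gives the bounds on $U$ and $\log\log L$ in Theorem \ref{thm:main}. Passing to an extension field when $K=1$ multiplies $L$ by at most $\lceil\log N\rceil$.

\subsection{Properties of the scheme}

\emph{Privacy.} The servers in a $T$-subset $S$ do not receive $u_S$. By Theorem \ref{thm:share}(1), the joint law of their queries does not depend on $\theta$.

\emph{Correctness.} Since ${\bf y}^{k,j,S}$ vanishes on $S$, the inner sum in \eqref{eq:ans} may be taken over all $S$. Fix $k$, and stack the $N$ answers into an $N\times n$ matrix. Write ${\bf y}^{k,j,S}$ as ${\bf e}_{i(k,j)}$ plus a word of $\mathsf D$. By \eqref{eq:Delta}, the stacked matrix equals
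\[
\sum_{j=1}^J{\bf e}_{i(k,j)}\,{\bf g}_{i(k,j)}^\tau\bigl(W_{\theta,j}\Gamma+\widehat W_j\Delta\bigr)+Y_k ,
\]
where every column of $Y_k$ lies in $\mathsf C\star\mathsf D$. The sum over $j$ is supported on $J$ known, distinct rows. So the user finds $Y_k$ by erasure decoding, and obtains
\[
{\bf g}_{i(k,j)}^\tau\bigl(W_{\theta,j}\Gamma+\widehat W_j\Delta\bigr)\qquad\text{for all }k\in[K],\ j\in[J].
\]
For fixed $j$, the $K$ servers $i(k,j)$ are distinct. The MDS property therefore gives $W_{\theta,j}\Gamma+\widehat W_j\Delta$. The user knows $\Delta$, and the rows of $\widehat W_j\Delta$ lie in its row space. By Lemma \ref{lem:pre}, $W_{\theta,j}$ is determined.

\emph{Rate.} The download size is $D=NKn$, so
\[
\frac LD=\frac JN\cdot\frac{n_1}n\ge(1-\eps)R^* .
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\begin{corollary}\label{cor:cap}
Fix one of the following systems of $N$ servers:
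\begin{itemize}
\item[(1)] replicated servers, any $T<N$ of which may collude;
\item[(2)] replicated servers with any collusion pattern for which $S^*>1$;
\item[(3)] $[N,K]$ MDS coded non-colluding servers with $K<N$.
\end{itemize}
If the sub-packetization is unrestricted, then there are linear schemes with upload size $2^{(\log\log M)^{O(1)}}$ whose rate, divided by the capacity, tends to $1$ as $M\to\infty$.
\end{corollary}

\begin{proof}
For (1) and (3), take $\eps=1/\log M$ in Theorem \ref{thm:main}, and compare with Section \ref{sec2b}.

For (2), take optimal weights of the form $w_i=n_i/T'$ with integers $n_i$ and $T'$. Put $N'=\sum_in_i=S^*T'>T'$. Run the scheme of (1) for $(N',T')$, with server $i$ playing $n_i$ of the $N'$ servers. Every coalition plays at most $T'$ of them. The rate tends to $1-T'/N'=1-1/S^*$, which is the limit of the capacity.
\end{proof}

The access number $ML$ of \cite{XZ} applies to servers that store only their coded data. If each server also stores its answers to all $2^U$ queries, we obtain the following.

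\begin{corollary}
In the setting of Theorem \ref{thm:main}, fix $N$ and $\eps$, and allow $2^{M^{o(1)}}L$ symbols of storage per server. Then rate $(1-\eps)R^*$ is achievable with no arithmetic at the servers during a retrieval. The number of stored symbols read equals the download size.
\end{corollary}

\section{Conclusions}\label{sec6}

For a fixed number of servers and GRS storage, the star-product rate can be approached with subpolynomial upload against any $T\le N-K$ colluding servers. For replicated storage, and for MDS coded non-colluding servers, this rate is the asymptotic capacity. For $K,T\ge2$ we make no claim that it is optimal.

The sub-packetization of the construction is enormous. The result therefore concerns the number of distinct queries that a high-rate scheme needs, and it does not reduce communication for records of practical length. Some growth of the record length is necessary, since two-server schemes with answers of a bounded number of bits need upload $\Omega(M)$ \cite{KdW}. Two questions remain open here. The first is whether Theorem \ref{thm:main} holds for $T\ge2$ with sub-packetization polynomial in $M$. The second is whether the upload can be made polynomial in $(\log M)/\eps$, which would match Theorem \ref{thm:lower} up to a power.

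\end{document}
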